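# Memory in Normalized Attention Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information about its input a deep transformer retains when its layers are slightly noisy, and how this depends on normalization. For tied weights and inputs in the basin of an attractor, we give a formula for the mutual information between input and output, with an error bounded uniformly in depth and noise level. At infinite depth, **Post-LN** retains nothing. **Pre-LN** and **Peri-LN** retain exactly those modes of the residual branch whose eigenvalue has real part above 1/2, even when the tokens collapse to one direction. Causal attention sits on this threshold, while local attention retains a number of modes proportional to the number of tokens. We also show that the linear speed regulation produced by **Pre-LN** is optimal for preserving differences between tokens.

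## 1 Introduction

The forward pass of a transformer can be modeled as a system of interacting particles, with depth as time (Sander et al., 2022; Geshkovski et al., 2023). In the simplest such models the tokens merge into one cluster, which is usually read as representation collapse. Karagodin, Ge, Polyanskiy and Rigollet (2025) showed that normalization regulates the speed of this process: tokens merge exponentially fast under Post-LN and polynomially fast under Pre-LN and Peri-LN.

A rate of merging does not by itself measure a loss. The noiseless flow is invertible, so nothing is lost at any finite depth, and at infinite depth these schemes all produce one cluster. Information can be lost once the layers are imprecise, as they are under dropout or quantization. This leads to our question:

<p align="center"><em>What does each normalization scheme remember about its input?</em></p>

Slow schemes turn out to do more than postpone forgetting. They store part of the input permanently, and this part can be much larger than the position of the cluster.

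**Related Work.** For clustering under Post-LN, see Criscitiello et al. (2024) and Polyanskiy et al. (2025), and Karagodin et al. (2024) for causal attention. Rigollet (2025) surveys noisy attention dynamics on the sphere. Fedorov et al. (2026) and Agazzi et al. (2026) study clustering in stochastic deep transformers. Murphy (2026) measures distinguishability in networks with a stochastic LayerNorm, and Xiang (2026) bounds forgetting along the context at fixed depth.

Adding noise to make mutual information meaningful in a network follows Goldfeld et al. (2019). The closest general bounds are those of Polyanskiy and Wu (2016). Through $t$ Gaussian channels, information decays exponentially if signals are bounded, and is $O(\log\log t/\log t)$ if their power is bounded. These upper bounds do not apply to a growing residual stream. We know of no two-sided estimate for attention dynamics.

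The exponent 1/2 is classical for branching processes and Pólya urns (Kesten and Stigum, 1966; Athreya and Karlin, 1968), and governs reconstruction from a census on trees (Mossel and Peres, 2003). A Pre-LN stream resembles an urn, since each layer adds a function of its normalized content. For a linear Gaussian system, a formula like ours is an elementary computation. The work here is to prove it for a nonlinear system, uniformly in depth, including on the threshold.

**Our contributions.** Theorem 3.1 gives the information retained at every depth. For Pre-LN and Peri-LN it allows any tied weights that have a nondegenerate attractor. From it we derive the depth at which each scheme forgets (Theorem 4.1), the threshold for permanent memory (Theorem 4.2), and the optimality of linear speed regulation (Theorem 4.3).

## 2 Noisy Attention Dynamics

Let $n,d\ge2$. The tokens are the columns of $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. Put $\mathsf{Norm}(x)=x/|x|$ and $\mathsf{Norm}(0)=0$, applied to each column, and write $\Theta=\mathsf{Norm}(X)=(\theta_1,\dots,\theta_n)$. The projection $\mathbf P_\theta=I-\theta\theta^\top$ is also applied to each column.

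### 2.1 Attention

Given matrices $Q,K,V$, a number $\beta\ge0$ and a row-stochastic *mask* $W$, let
$$A_j(\Theta)=\sum_k w_{jk}V\theta_k,\qquad w_{jk}=\frac{W_{jk}e^{\beta\langle Q\theta_j,K\theta_k\rangle}}{\sum_lW_{jl}e^{\beta\langle Q\theta_j,K\theta_l\rangle}}.$$
Full attention has $W_{jk}=1/n$, and causal attention has $W_{jk}=\mathbf 1_{k\le j}/j$. Statements that do not specify the weights use only that $A$ is smooth. They therefore allow several heads, rotary embeddings and a smooth feed-forward term.

### 2.2 Normalization and noise

In every scheme we add Gaussian noise of size $\sigma$ to the output of the residual branch, before any scaling by a step size. The continuous-time models of Karagodin et al. (2025) then become those of Table 1, where $B$ is a standard Brownian motion and $\circ$ denotes Stratonovich integration.

**Table 1.** Noisy dynamics and speed factors.

| Scheme | $dX$ | $s(t)$ |
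|---|---|---|
| Post-LN | $\mathbf P_X\big(A(X)\,dt+\sigma\circ dB\big)$ | $1$ |
| sqrt-scaling | $(1+t)^{-1/2}\,\mathbf P_X\big(A(X)\,dt+\sigma\circ dB\big)$ | $\sqrt{1+t}$ |
| nGPT | $\alpha_t\mathbf P_X\big(\mathsf{Norm}(A(X))\,dt+\sigma\circ dB\big)$ | $1/\alpha_t$ |
| Pre-LN | $A(\Theta)\,dt+\sigma\,dB$ | $1+t$ |
| Peri-LN | $\mathsf{Norm}(A(\Theta))\,dt+\sigma\,dB$ | $1+t$ |

The drifts are bounded and measurable, so each equation has a unique weak solution by Girsanov's theorem.

### 2.3 A common clock

The first three schemes are *spherical*. For them put $Y=X\in(\mathbb S^{d-1})^n$, and let $f(Y)$ be $\mathbf P_YA(Y)$ or $\mathbf P_Y\mathsf{Norm}(A(Y))$, as in Table 1. For Pre-LN and Peri-LN, let $b$ be the drift in Table 1, and put $Y=X/(1+t)$ and $f(Y)=b(Y)-Y$. In all cases
$$dY=\frac1{s(t)}\big(f(Y)\,dt+\sigma\,dB\big),$$
with Brownian noise on a state space of dimension $N=n(d-1)$ or $N=nd$.

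For spherical schemes we allow any *admissible* speed factor, meaning $s(0)\ge1$ and $0\le\dot s\le c_s$ for a fixed $c_s\ge1$. The *clock* is
$$\tau(t)=\int_0^t\frac{du}{s(u)}.$$
Without noise, $Y(t)=\Phi_{\tau(t)}Y(0)$, where $\Phi$ is the flow of $f$.

## 3 Information across depth

Call a configuration *regular* if computing $f$ there does not apply $\mathsf{Norm}$ to zero.

**Assumption 1.** $\mathcal M$ is a compact smooth manifold without boundary, possibly a point, consisting of regular zeros of $f$. For $p\in\mathcal M$, the matrix $Df(p)$ is diagonalizable over $\mathbb C$ and has kernel $T_p\mathcal M$. Its eigenvalues $\mu_1,\dots,\mu_N$ do not depend on $p$, and the nonzero ones have negative real part.

The *basin* $\mathcal B$ is the open set of inputs whose noiseless trajectory stays regular and approaches $\mathcal M$.

The main example is the *consensus manifold* $\{(\theta,\dots,\theta):|\theta|=1\}$. It satisfies Assumption 1 for all $Q,K,\beta$ when $V=I_d$ and $W$ is diagonalizable with $1$ as a simple eigenvalue. Its basin contains every input lying in an open half-space, hence almost every input if $n\le d$ (Appendix A). In this example $\theta^*$ denotes the noiseless limiting direction, which is a function of the input.

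Put $\kappa_i=-\operatorname{Re}\mu_i\ge0$ and
$$v_i(t)=\sigma^2\int_0^t\frac{e^{2\kappa_i\tau(u)}}{s(u)^2}\,du .\tag{1}$$
This is the variance of the noise injected into mode $i$, measured at the scale of the input.

**Theorem 3.1.** *Let Assumption 1 hold, and let $X(0)$ have a bounded density with compact support in $\mathcal B$. Suppose that one of the following holds:*

*(a) the scheme is Pre-LN or Peri-LN;*

*(b) $\mathcal M$ is finite;*

*(c) the scheme is spherical, $Q=K=V=I_d$, and $\mathcal M$ is the consensus manifold.*

*Then for all $\sigma\in(0,1]$ and all $t$ with $\tau(t)\ge1$,*
$$\boxed{\;I\big(X(0);X(t)\big)=\frac12\sum_{i=1}^N\log\Big(1+\frac1{v_i(t)}\Big)+O(1)\;}\tag{2}$$
*with an error bounded independently of $t$, $\sigma$ and the admissible factor $s$.*

*In case (a), formula (2) also holds for $I(X(0);\Theta(t))$ once $t\ge\sigma^{-2}$. In case (c), $I(\theta^*;X(t))$ equals the contribution of the modes with $\kappa_i=0$, up to $O(1)$.*

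The network therefore behaves like $N$ independent Gaussian channels. Speed regulation enters (1) twice: it slows the contraction of the signal, and it reduces the weight of late noise. The proof is in Appendix D.

## 4 Transient and permanent memory

Unless stated otherwise, the input, $\sigma$ and $t$ are as in Theorem 3.1.

### 4.1 Prelude: Identity weights

**Theorem 4.1.** *For full attention with $Q=K=V=I_d$ and the consensus manifold,*
$$I\big(X(0);X(t)\big)=\frac{d-1}2\log\Big(1+\frac1{v_{\rm dir}}\Big)+\frac{N-d+1}2\log\Big(1+\frac1{v_{\rm diff}}\Big)+O(1),$$
*where*

| | $v_{\rm dir}/\sigma^2$ | $v_{\rm diff}/\sigma^2$ |
|---|---|---|
| Post-LN | $t$ | $e^{2t}$ |
| sqrt-scaling | $\log(1+t)$ | $e^{4\sqrt t}/\sqrt t$ |
| nGPT | $\int_0^t\alpha_u^2\,du$ | $\int_0^t\alpha_u^2\,e^{2\int_0^u\alpha}\,du$ |
| Pre-LN, Peri-LN | $1$ | $t$ |

The first term comes from the direction of the cluster. The second comes from the differences between tokens, together with their magnitudes when these are free.

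The second term becomes bounded at a depth of order $\log(1/\sigma)$ under Post-LN, $\log^2(1/\sigma)$ under sqrt-scaling, and $\sigma^{-2}$ under Pre-LN and Peri-LN. For the first term, $v_{\rm dir}$ reaches $1$ at depth $\sigma^{-2}$ under Post-LN and $e^{1/\sigma^2}-1$ under sqrt-scaling. Under Pre-LN and Peri-LN this term persists forever. Under nGPT it persists exactly when $\int_0^\infty\alpha_t^2\,dt<\infty$.

### 4.2 Infinite depth

By data processing, $I(X(0);X(t))$ decreases to a limit $I_\infty$.

**Theorem 4.2.** *Consider Pre-LN or Peri-LN under Assumption 1. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $Db$ on $\mathcal M$, and put $d_{\rm mem}=\#\{i:\operatorname{Re}\lambda_i>1/2\}$.*

*(i) **Threshold.** $I_\infty=d_{\rm mem}\log(1/\sigma)+O(1)$.*

*(ii) **Masks.** For $V=I_d$, arbitrary $Q,K$ and the consensus manifold, $d_{\rm mem}$ is $d-1$ times the number of eigenvalues of $W$ with real part above $1/2$.*

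*(iii) **Large noise.** If $d_{\rm mem}\ge1$ and the input is standard Gaussian, then $I_\infty>0$ for every $\sigma>0$. Under Post-LN, in contrast, $I_\infty=0$ for all weights, all inputs and all $\sigma>0$.*

**Table 2.** Permanent memory for $V=I_d$.

| Mask | Eigenvalues of $W$ | $d_{\rm mem}/(d-1)$ |
|---|---|---|
| Full | $1,0,\dots,0$ | $1$ |
| Causal | $1,\frac12,\dots,\frac1n$ | $1$ |
| Cyclic window of width 3 | $\frac13\big(1+2\cos\frac{2\pi k}n\big)$ | $\frac n\pi\arccos\frac14+O(1)\approx0.42\,n$ |
| $\gamma I+\frac{1-\gamma}n\mathbf 1\mathbf 1^\top$, $0\le\gamma<1$ | $1,\gamma,\dots,\gamma$ | $1$ if $\gamma\le\frac12$, and $n$ otherwise |

In every row the noiseless token directions collapse to a single point, so collapse does not determine memory. In the last row with $\gamma>1/2$, the network keeps $n(d-1)$ real parameters at precision $\sigma$, and Theorem 3.1 shows that the normalized output suffices to read them. No weights give a larger $d_{\rm mem}$, because $Db$ annihilates the $n$ radial directions.

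Causal attention is critical. Its eigenvalue $1/2$ contributes
$$\frac{d-1}2\log\Big(1+\frac1{\sigma^2\log(1+t)}\Big)$$
to (2). This vanishes in the limit, but only at depths exponential in $\sigma^{-2}$. The eigenvalue $1/j$, for $j\ge3$, is forgotten at a depth of order $\sigma^{-2j/(j-2)}$.

### 4.3 Optimal speed

Fix a depth $t$ and a clock value $T$. All speed factors with $\tau(t)=T$ compute the same function without noise. With noise they differ.

**Theorem 4.3.** *Consider a spherical scheme in the setting of Theorem 4.1. Let $T\ge1$ and $r_0:=t/(e^T-1)\ge1$. For every admissible $s$ with $\tau(t)=T$,*
$$I\big(X(0);X(t)\mid\theta^*\big)\le\frac{(n-1)(d-1)}2\log\Big(1+\frac{r_0^2}{\sigma^2t}\Big)+O(1).$$
*Equality holds up to $O(1)$ for $s(u)=r_0+u$, which is the unique minimizer of (1) for these modes.*

The function $r_0+u$ is the magnitude of an aligned token under Pre-LN or Peri-LN. These schemes thus generate the optimal schedule on their own. A constant step size inflates the variance by the factor $\frac T2\coth\frac T2$, which is unbounded in $T$. This optimality concerns the differences between tokens; for $\theta^*$ alone, a constant step minimizes (1).

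## 5 Limitations

**Theoretical limitations.** The error in (2) depends on $n$, $d$, the weights and the input law, and we have not made it explicit. The formula is therefore informative for small noise, and it does not detect a bounded number of bits, such as the choice between two attractors. We exclude Jordan blocks and attractors that are not made of equilibria. For spherical schemes with a continuum of equilibria, the argument at very large depth uses rotational symmetry.

**Practical limitations.** Weights are tied and depth is continuous. The noise is isotropic and enters through the residual branch. Rounding the stream itself produces errors proportional to its magnitude and is not covered. We have not treated Mix-LN, which concatenates two of our schemes, or tested the threshold on trained models.

## Appendix A. Consensus configurations

**Lemma 1.** *Let $V=I_d$, and let $W$ be diagonalizable with eigenvalues $\omega_1,\dots,\omega_n$, among which $1$ is simple. Then the consensus manifold satisfies Assumption 1. The eigenvalues of $Df$ are the numbers $\omega_j-1$, each repeated $d-1$ times, with $n$ further copies of $-1$ for Pre-LN and Peri-LN. The basin contains every input with $\langle x_j,e\rangle>0$ for all $j$ and some unit vector $e$.*

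*Proof.* At consensus, $w=W$ and all values coincide. The rows of $w$ sum to one, so the variation of $w$ does not contribute to the derivative, and $DA=W\otimes I_d$. Also $|A_j|=1$ there. Hence $Df=(W-I)\otimes I_{\theta^\perp}$ for spherical schemes, and $Db=W\otimes\mathbf P_\theta$ for Pre-LN and Peri-LN. Every eigenvalue $\omega\ne1$ of a stochastic matrix has $\operatorname{Re}\omega<1$. This proves the first two claims.

For the last, put $z_j=x_j/\langle x_j,e\rangle$. Without noise,
$$\frac{dz_j}{d\tau}=\frac1{g_j}\sum_kw_{jk}\frac{\langle\theta_k,e\rangle}{\langle\theta_j,e\rangle}(z_k-z_j),$$
where $g_j$ is $1$, $|A_j|$, $|y_j|$ or $|y_j||A_j|$, according to the scheme. The convex hull of the $z_j$ does not grow, so $\langle\theta_j,e\rangle\ge c>0$. Thus $\langle A_j,e\rangle\ge c$, and under Pre-LN and Peri-LN also $\langle x_j(t),e\rangle\ge c'(1+t)$.

The trajectory therefore stays regular, and the coefficients above are uniformly comparable to $W_{jk}$. Since $1$ is simple, some vertex of the graph of $W$ is reachable from every other. A linear consensus system with bounded nonnegative coefficients, bounded below on the edges of such a graph, converges to a common value (Moreau, 2004). So $\theta_j$, $A_j$ and $y_j$ all tend to one unit vector. ∎

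*Proof of Theorem 4.1.* For full attention, $d-1$ of the $\kappa_i$ equal $0$ and the others equal $1$. Evaluate (1) with $\tau=t$, $2\sqrt{1+t}-2$, $\int_0^t\alpha$ and $\log(1+t)$. Changing $v_i$ by a bounded factor changes (2) by $O(1)$. ∎

## Appendix B. Proof of Theorem 4.2

Here $\kappa_i=1-\operatorname{Re}\lambda_i$, so $v_i(t)=\sigma^2\int_0^t(1+u)^{-2\operatorname{Re}\lambda_i}du$. This tends to $\sigma^2/(2\operatorname{Re}\lambda_i-1)$ if $\operatorname{Re}\lambda_i>1/2$, and to infinity otherwise. Since (2) is uniform in $t$, part (i) follows. Part (ii) follows from $Db=W\otimes\mathbf P_\theta$.

For (iii), note that $X(Rt)/R$ solves the same equation as $X$ with noise $\sigma/\sqrt R$. Take a closed ball $U\subset\mathcal B$. By (i), the uniform input on $RU$ has $I_\infty>0$ when $R$ is large. The Gaussian law is a mixture in which this input has positive weight, and mutual information is concave in the input law. Hence the Gaussian input has $I_\infty>0$ too.

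Under Post-LN, take any two inputs $x,x'$. Apply to each token of the path from $x$ a rotation that initially takes $x_j$ to $x_j'$ and returns to the identity at bounded speed by time $1$. The new path starts at $x'$ and solves the equation with a bounded extra drift. By Girsanov's theorem, the two laws at time $1$ have Kullback–Leibler divergence at most $C_\sigma$.

It follows that $I(X(0);X(1))\le C_\sigma$, and that the total variation distance between any two such laws is at most some $\delta<1$. Each further unit of depth multiplies the mutual information by at most $\delta$ (Polyanskiy and Wu, 2016, §1.2). ∎

## Appendix C. Proof of Theorem 4.3

By Theorem 3.1(c) and the chain rule, the conditional information is $\frac{(n-1)(d-1)}2\log(1+1/v)+O(1)$, where
$$v=\sigma^2\int_0^t\Big(\frac d{du}e^{\tau(u)}\Big)^2du\ \ge\ \frac{\sigma^2(e^T-1)^2}t=\frac{\sigma^2t}{r_0^2}$$
by Cauchy–Schwarz. Equality holds exactly when $e^{\tau(u)}=1+u/r_0$ on $[0,t]$, that is, when $s(u)=r_0+u$. ∎

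## Appendix D. Proof of Theorem 3.1

### D.1 Outline and conventions

We first find coordinates in which the noiseless flow is linear. They must depend on time because of resonances: causal Pre-LN, for example, has both $-\frac12$ and $-1$ as eigenvalues. In these coordinates we cut the inputs into boxes with sides $\sqrt{v_i}$. A decoder recovers the box up to bounded entropy, and a coupling shows that the output carries only bounded information beyond the box.

Below, $c,C>0$ are independent of $t,\sigma,s$. We index the process by the clock and put $T=\tau(t)\ge1$. Its generator is $L+\frac12\varepsilon(\tau)^2\Delta$, where $L=f\cdot\nabla$ and $\varepsilon^2=\sigma^2/s$. Rescaling depth by $s(0)$ and replacing $\sigma$ by $\sigma/\sqrt{s(0)}$, we may assume $s(0)=1$. Then
$$\varepsilon(0)=\sigma,\qquad-c_s\le(\log\varepsilon^2)'\le0,\qquad v_i=\int_0^Te^{2\kappa_i\tau}\varepsilon^2\,d\tau\ge c\sigma^2 .$$
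Write $S$ for the main term of (2). We use four standard facts.

- **(F1)** Adding an adapted drift $\Sigma u$ to a well-posed diffusion with noise coefficient $\Sigma$ gives a law whose divergence from the original is at most $\frac12\mathbb E\int|u|^2$.
- **(F2)** Suppose the inputs of a channel are partitioned into cells, and any two output laws from the same cell have divergence at most $C$. Then the mutual information given the cell is at most $C$.
- **(F3)** If $\xi$ takes at most $m$ values and $\mathbb P(O\ne O')\le\delta$, then $|H(\xi|O)-H(\xi|O')|\le\log2+\delta\log m$.
- **(F4)** An integer vector of fixed dimension with bounded second moment has bounded entropy.

Fact (F1) follows from Girsanov's theorem, (F2) from convexity of divergence, and (F3) from conditioning on whether $O=O'$.

### D.2 Linearizing coordinates

Let $J$ be the real normal form of $Df$ on $\mathcal M$. It has diagonal entries $-\kappa_i$, and blocks $(-\kappa)$ or $\begin{pmatrix}-\kappa&\omega\\-\omega&-\kappa\end{pmatrix}$. For $z\in\mathbb R^N$, write $z'$ for the coordinates with $\kappa_i=0$ and $z''$ for the others.

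The following construction adapts the classical method of a formal solution corrected along the flow (Sternberg, 1957).

**Lemma 2.** *Every $y_0\in\mathcal B$ has a compact neighborhood $U$ with the following property. There are an integer $q\ge0$, compact sets $\mathcal K_\tau$ inside a fixed compact subset of $\mathcal B$, and a $C^2$ map $\Psi(\tau,y)\in\mathbb R^N$ defined near them, such that with $\Lambda=(1+\tau)^q$:*

*(i) $(\partial_\tau+L)\Psi=J\Psi$.*

*(ii) On $\mathcal K_\tau$, the map $\Psi(\tau,\cdot)$ is bi-Lipschitz and $\|(D\Psi)^{\pm1}\|\le C$, uniformly in $\tau$. Both $\|D^2\Psi\|$ and the Lipschitz constant of $D\Psi$ are at most $C\Lambda$.*

*(iii) For $y\in U$, the point $\Phi_\tau y$ is interior to $\mathcal K_\tau$. If a continuous path from $y$ first leaves the interior of $\mathcal K_\tau$ at $(\tau,\tilde y)$, then $\tilde y\in\mathcal K_\tau$, and $R=\Psi(\tau,\tilde y)-\Psi(\tau,\Phi_\tau y)$ satisfies $|R'|+\Lambda|R''|\ge c$.*

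*Proof.* *Step 1. A chart.* Let $p\in\mathcal M$ be an accumulation point of $\Phi_\tau y_0$. Choose a chart centered at $p$ in which $\mathcal M=\{y''=0\}$ and $Df(0)=J$. Since $f(y',0)=0$, we have $f(y)=Jy+O(|y||y''|)$. For small $y$ it follows that
$$|(\Phi_\tau y)''|\le e^{-c\tau}|y''|,\qquad|\Phi_\tau y-y|\le C|y''|.\tag{3}$$
In particular $\Phi_\tau y_0\to p$.

*Step 2. Formal solution.* Let $\mathcal I$ be the ideal of smooth complex functions near $0$ that vanish on $\mathcal M$. On $\mathcal M$ we have $Lu=0$ and $d(Lu)=du\,Df$. In particular, $L$ preserves each $\mathcal I^k$.

Let $p_k$ be the monic polynomial with a simple root at each sum of $k$ nonzero eigenvalues of $J$, repetitions allowed. Thus $p_0(z)=z$. We claim that
$$p_k(L)\,\mathcal I^k\subset\mathcal I^{k+1}.$$
This is clear for $k=0$. For $u\in\mathcal I$, the differential of $p_1(L)u$ on $\mathcal M$ is $du\,p_1(Df)$. It vanishes because the range of $p_1(Df)$ is $T\mathcal M$. This proves the case $k=1$.

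By Lagrange interpolation in $L$, every $u\in\mathcal I$ is then a sum of functions $u_\mu\in\mathcal I$ with $(L-\mu)u_\mu\in\mathcal I^2$, where $\mu$ ranges over the nonzero eigenvalues. The Leibniz rule gives the claim for products of $k$ such functions, and so for $\mathcal I^k$. Consequently, for $P=p_0\cdots p_{m-1}$, the operator $P(L)$ maps every smooth function into $\mathcal I^m$.

*Step 3. Exact solution.* Let $\ell$ be a complex linear form with $\ell J=\mu\ell$. Factor $P=\mathrm{const}\cdot(z-\mu)^{q+1}P_\mu$ with $P_\mu(\mu)=1$. Put
$$w=(L-\mu)^{q+1}P_\mu(L)\ell\in\mathcal I^m,\qquad u=P_\mu(L)\ell+\int_0^\infty\frac{(-h)^q}{q!}e^{-\mu h}\,w\circ\Phi_h\,dh .$$
The first two derivatives of $\Phi_h$ are at most $Ce^{Ch}$, with $C$ independent of $m$. By (3), $w$ and its first two derivatives are $O(e^{-c(m-2)h})$ at $\Phi_hy$. For large $m$ the integral therefore converges in $C^2$, and it vanishes on $\mathcal M$ together with its differential.

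Integration by parts shows that $L-\mu$ lowers the index $q$ in this integral by one, and sends the integral with index $0$ to $-w$. Hence the functions $u_k=(L-\mu)^ku$ are $C^2$, and $u_{q+1}=0$. They have three further properties:

- $du_0(0)=\ell$.
- For $k\ge1$, $du_k=0$ on $\mathcal M$. Indeed, $p_0p_1$ annihilates $Df$ and divides $(z-\mu)P_\mu$.
- If $\mu\ne0$, every $u_k$ vanishes on $\mathcal M$, since $z$ divides $P_\mu$.

The function $\psi=\sum_{k\le q}(-\tau)^ku_k/k!$ satisfies $(\partial_\tau+L)\psi=\mu\psi$. Apply this construction to $\ell=y_j$ or $\ell=y_j+\mathrm iy_{j+1}$ for each block of $J$, take real and imaginary parts, and let $q$ be the largest exponent that occurs. We obtain a map $\Psi^0$ satisfying (i), with $(\Psi^0)''=0$ on $\mathcal M$ and
$$\|D\Psi^0-I\|\le C|y|+C\Lambda|y''|,\qquad\|D^2\Psi^0\|\le C\Lambda .$$
For small $r$, it follows that $\|D\Psi^0-I\|\le1/2$ on the convex set
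$$\mathcal C_\tau=\{|y|\le r,\ |y''|\le r/\Lambda\}.$$

*Step 4. Pulling back.* By (3), we can choose $\tau_1$ and $U$ so that $\Phi_{\tau_1+\tau}U\subset\frac18\mathcal C_\tau$ for all $\tau\ge0$. Let $\mathcal K\subset\mathcal B$ be a compact neighborhood of the closure of the forward orbit of $U$. Define
$$\mathcal K_\tau=\{y\in\mathcal K:\Phi_{\tau_1}y\in\mathcal C_\tau\},\qquad\Psi(\tau,y)=\Psi^0(\tau,\Phi_{\tau_1}y).$$
The map $\Phi_{\tau_1}$ is a diffeomorphism onto its image and commutes with the flow. This gives (i) and (ii).

At an exit point, one of the constraints defining $\mathcal K_\tau$ is active. If $\tilde y\in\partial\mathcal K$ or $|\Phi_{\tau_1}\tilde y|=r$, then $|\tilde y-\Phi_\tau y|\ge c$, so $|R|\ge c$. Otherwise $|\Psi''(\tau,\tilde y)|\ge r/(2\Lambda)$, while $|\Psi''(\tau,\Phi_\tau y)|\le3r/(16\Lambda)$. This proves (iii). ∎

**Remark 1.** Zero is a simple root of $P$. Thus $(\Psi^0)'$ is independent of $\tau$, is constant along trajectories, and equals $y'$ on $\mathcal M$. The noiseless limit is therefore a $C^2$ function on $\mathcal B$.

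### D.3 The main estimate

Let $a$ be the minimum of $1/2$ and the positive $\kappa_i$. In this subsection we prove (2) under the condition
$$\int_0^Te^{a\tau}\varepsilon^2\,d\tau\le2.\tag{4}$$
It holds for every $T$ in case (a), where $\varepsilon^2=\sigma^2e^{-\tau}$.

Partition the support of the input into finitely many pieces, each inside a set $U$ from Lemma 2. Conditioning on the piece changes the information by $O(1)$, so we assume $Y_0\in U$. Since $\varepsilon\le\sigma$, condition (4) and Cauchy–Schwarz give
$$\int_0^T\varepsilon^2\Lambda^3\,d\tau\le\sigma\Big(2\int_0^\infty e^{-a\tau}\Lambda^6\,d\tau\Big)^{1/2}\le C\sigma.\tag{5}$$

*Step 1. Exit probability.* Let $\zeta$ be the first exit time from the interior of $\mathcal K_\tau$, and put $Z_\tau=\Psi(\tau,Y_\tau)$. Until $\zeta$, Itô's formula gives
$$dZ=JZ\,d\tau+\varepsilon\,\Sigma(\tau,Z)\,d\widetilde B+\varepsilon^2\rho\,d\tau,\qquad|\rho|\le C\Lambda,\tag{6}$$
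where $\Sigma=(D\Psi\,D\Psi^\top)^{1/2}$ and $\widetilde B$ is a Brownian motion in $\mathbb R^N$. By Lemma 2, $cI\preceq\Sigma\preceq CI$, and $\Sigma$ is $C\Lambda$-Lipschitz in $Z$. We extend it to all of $\mathbb R^N$ with these properties, by applying McShane's formula to each entry and projecting onto the convex set $\{cI\preceq\Sigma\preceq CI\}$.

The process $R=Z_\tau-e^{\tau J}Z_0=Z_\tau-\Psi(\tau,\Phi_\tau Y_0)$ is bounded until $\zeta$. Consider
$$\chi=|R'|^2+(1+q/a+\tau)^{2q}|R''|^2 .$$
The contraction of $R''$ absorbs the growth of its weight, so $\chi$ has drift at most $C\varepsilon^2\Lambda^3$. Also $\chi_0=0$, and $\chi_\zeta\ge c$ by Lemma 2(iii). From (5),
$$\mathbb P(\zeta\le T)+\mathbb E|R_{T\wedge\zeta}|^2\le C\sigma.\tag{7}$$

*Step 2. Lower bound.* Define the box of the input by $\pi=(\lfloor Z_{0,i}/\sqrt{v_i}\rfloor)_{i\le N}$. The vector $Z_0$ has bounded support and bounded density. So $\pi$ takes at most $Ce^S\le C\sigma^{-N}$ values, each with probability at most $Ce^{-S}$. Hence $H(\pi)=S+O(1)$.

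Put $\widehat Z=e^{-(T\wedge\zeta)J}Z_{T\wedge\zeta}$. By (6), Cauchy–Schwarz and (5),
$$\mathbb E|\widehat Z_i-Z_{0,i}|^2\le Cv_i+C\Big(\int_0^Te^{\kappa_i\tau}\varepsilon^2\Lambda\,d\tau\Big)^2\le Cv_i.\tag{8}$$
The box $\widehat\pi$ of $\widehat Z$ therefore satisfies $H(\pi|\widehat\pi)\le C$, by (F4). On $\{\zeta>T\}$ it agrees with a fixed function of $Y_T$. By (7) and (F3), $H(\pi|Y_T)\le C$. Thus $I(Y_0;Y_T)\ge S-C$.

*Step 3. Coupling inside a box.* Consider on $\mathbb R^N$ the equation
$$d\widetilde Z=J\widetilde Z\,d\tau+\varepsilon\,\Sigma(\tau,\widetilde Z)\,d\widetilde B.\tag{9}$$
We claim that if $z,z^\dagger\in\Psi(0,U)$ lie in the same box, the two laws of $\widetilde Z_T$ have divergence at most $C$. We use coupling by change of measure, as in Wang (2011), with a separate gain for each mode. For $\tau<T$, put
$$\Gamma_i(\tau)=\Big(\int_\tau^Te^{2\kappa_i(h-\tau)}\varepsilon(h)^2dh\Big)^{-1},\qquad g(\tau)=\frac{\varepsilon(\tau)^2}{\int_\tau^T\varepsilon^2},\qquad G(\tau)=\int_0^\tau g .$$
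The matrix $\Gamma=\operatorname{diag}(\Gamma_i)$ commutes with $J$, and
$$\Gamma_i(0)=\frac1{v_i},\qquad\frac{d\Gamma_i}{d\tau}=2\kappa_i\Gamma_i+\varepsilon^2\Gamma_i^2,\qquad\varepsilon^2\Gamma_i\le g,\qquad\kappa_i+2\varepsilon^2\Gamma_i\ge c_1g\tag{10}$$
for some $c_1>0$. For the last inequality, note that $\varepsilon^2\Gamma_i\ge e^{-2\kappa_i}g$ if $\kappa_i=0$ or $T-\tau\le1$. In the remaining case, $g\le C$ and $\kappa_i\ge a$.

Run $\widetilde Z$ from $z$. Run $Z^\dagger$ from $z^\dagger$ by (9), with the same Brownian motion and the extra drift $\varepsilon^2\Gamma\eta$, where $\eta=\widetilde Z-Z^\dagger$. For each block of $J$, let $m_i$ be $e^{c_1G}$ times the second moment of that block of $\eta$. By Itô's formula and (10),
$$\frac{dm_i}{d\tau}\le-\kappa_im_i+C\varepsilon^2\Lambda^2\sum_jm_j .$$
Grönwall's inequality and (5) give $\sum_jm_j\le C$, and then $m_i(\tau)\le e^{-\kappa_i\tau}m_i(0)+C\sigma$. If $\kappa_i=0$, then $m_i(0)\le v_i\le C\sigma$. Therefore
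$$\mathbb E|\eta_\tau|^2\le C(e^{-a\tau}+\sigma)\,e^{-c_1G(\tau)}.\tag{11}$$
Since $e^{G}=\int_0^T\varepsilon^2\big/\int_\tau^T\varepsilon^2$, we have $G\to\infty$ and $\eta_\tau\to0$ in $L^2$ as $\tau\uparrow T$. The same identity and (4) give $e^G\ge c\sigma^2e^{a\tau}$, which implies $\sigma\Lambda^2\le C(1+G)^{2q}$.

Now apply Itô's formula to $\eta^\top\Gamma\eta\ge0$. Using (10) and then (11),
$$\mathbb E\int_0^T\varepsilon^2|\Gamma\eta|^2d\tau\le\sum_i\frac{|z_i-z_i^\dagger|^2}{v_i}+C\int_0^Tg\Lambda^2\,\mathbb E|\eta|^2d\tau\le N+C\int_0^\infty(1+G)^{2q}e^{-c_1G}dG\le C .$$
By (F1), for each $\tau<T$ the law of $Z^\dagger_\tau$ has divergence at most $C$ from that of the solution of (9) started at $z^\dagger$. As $\tau\uparrow T$, $Z^\dagger_\tau$ converges in law to $\widetilde Z_T$. Lower semicontinuity of divergence proves the claim. By (F2), with $\widetilde Z_0=Z_0$,
$$I(Y_0;\widetilde Z_T\mid\pi)\le C.\tag{12}$$

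*Step 4. Upper bound.* Refine the boxes into at most $C\sigma^{-3N}$ cells of diameter at most $\sigma^2$, and let $\bar\pi$ be the cell of $Y_0$. We first show that
$$I(Y_0;Y_T\mid\bar\pi)\le C.\tag{13}$$
Let $x,x^\dagger$ lie in one cell, and let $X$ start at $x$. Under Pre-LN or Peri-LN, the path $X(u)+(1-u/\sigma^2)(x^\dagger-x)$ starts at $x^\dagger$ and meets $X$ at depth $\sigma^2\le t$. It solves the equation with a bounded extra drift, because $b$ is bounded. Its cost in (F1) is at most $C\sigma^2/\sigma^2=C$. For spherical schemes, rotate each token instead of translating it. Data processing and (F2) give (13).

Next, continue $Z$ after $\zeta$ by equation (9). The resulting process solves (9) with an extra drift of size at most $C\varepsilon^2\Lambda$, whose cost in (F1) is at most $C\sigma$ by (5). By Pinsker's inequality and (7), we can couple $Y$ and $\widetilde Z$, with the same input, so that $\zeta>T$ and $\Psi(T,Y_T)=\widetilde Z_T$ except with probability $C\sqrt\sigma$.

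Since $\Psi(T,\cdot)$ is injective on $\mathcal K_T$, (F3) and (12) yield
$$I(\bar\pi;Y_T\mid\pi)\le I(\bar\pi;\widetilde Z_T\mid\pi)+\log2+C\sqrt\sigma\,\log(C\sigma^{-3N})\le C.$$
Together with (13), this gives $I(Y_0;Y_T)\le H(\pi)+C\le S+C$. Formula (2) is now proved under (4).

### D.4 Larger depths

Suppose that (4) fails, and let $T_0<T$ be the time at which it is an equality. Then $T_0\ge1$, because $\int_0^1e^{\tau/2}d\tau<2$. From $T_0$ on, $v_i\ge2$ whenever $\kappa_i>0$.

In case (b), all $\kappa_i$ are positive. So $S\le C$, and $I(Y_0;Y_T)\le I(Y_0;Y_{T_0})\le C$ by D.3.

In case (c), put $v=\int_0^T\varepsilon^2$ and $S_0=\frac{d-1}2\log(1+1/v)$. We prove that for every $T\ge1$,
$$I(\theta^*;Y_T)=S_0+O(1).\tag{14}$$
This suffices. Indeed, (14) and D.3 give $I(Y_0;Y_{T_0}|\theta^*)\le C$. Data processing preserves this bound for $T\ge T_0$, and the chain rule gives (2).

*Lower bound in (14).* We may assume that $v$ is small. By (3), for a large fixed $h_0$ the function
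$$\chi_0(y)=\int_0^{h_0}\operatorname{dist}(\Phi_hy,\mathcal M)^2\,dh$$
is smooth near $\mathcal M$, is comparable there to $\operatorname{dist}(y,\mathcal M)^2$, and satisfies $L\chi_0\le0$. Fix a small $\delta>0$ such that this holds on $\{\chi_0\le3\delta\}$.

The noiseless flow carries the support of the input into $\{\chi_0\le\delta\}$ in a fixed time. By the inequalities of Doob and Grönwall, $Y$ follows it closely and enters $\{\chi_0\le2\delta\}$, except with probability $C\sigma^2\le Cv$. From then on, as long as $\chi_0(Y)\le3\delta$, both the total drift of $\chi_0(Y)$ and its quadratic variation up to $T$ are at most $Cv$. So $Y$ remains in a fixed compact subset of $\mathcal B$ until $T$, except with probability $Cv$.

By Remark 1, $\theta^*$ is $C^2$ and $L\theta^*=0$. Extending it by a constant outside $\mathcal B$, we get from Itô's formula
$$\mathbb E|\theta^*(Y_T)-\theta^*(Y_0)|^2\le Cv.$$
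The map $\theta^*$ commutes with rotations, so it sends the uniform law on $\mathcal B$ to the uniform law on the sphere. Hence $\theta^*(Y_0)$ has a bounded density. Quantizing it at scale $\sqrt v$ and using (F4) gives $I(\theta^*;Y_T)\ge S_0-C$.

*Upper bound in (14).* Choose $O_\theta\in SO(d)$ with $O_\theta e_1=\theta$, Lipschitz in $\theta$ on each of two hemispheres. Put $Y^\circ=O_{\theta^*}^{-1}Y_0$. Under the uniform law on $\mathcal B$, rotation invariance makes $\theta^*$ and $Y^\circ$ independent. Our input has bounded density with respect to that law, so $I(\theta^*;Y^\circ)\le C$.

Cut the hemispheres into at most $Ce^{S_0}$ cells of diameter at most $\sqrt v$. Two inputs with the same $Y^\circ$ and the same cell differ by a rotation $e^\Omega$ with $\|\Omega\|\le C\sqrt v$. Rotate the path from the first input by $\exp\big(v^{-1}\Omega\int_\tau^T\varepsilon^2\big)$. The new path starts at the second input and has the same endpoint as the old one.

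Since $f$ commutes with rotations, the new path solves the equation with an extra drift of size at most $C\varepsilon^2\|\Omega\|/v$. Its cost in (F1) is at most $C\|\Omega\|^2/v\le C$. By (F2),
$$I(\theta^*;Y_T)\le I(\theta^*;Y^\circ)+I(\theta^*;Y_T|Y^\circ)\le S_0+C .$$

### D.5 Decoding from directions

It remains to treat $I(X(0);\Theta(t))$ in case (a), for $t\ge\sigma^{-2}$. The upper bound follows from data processing. For the lower bound we may assume that $\sigma$ is small, so that $T=\log(1+t)$ is large. We keep the notation of D.2 and D.3.

Let $E$ be the eigenspace of $Df(p)$ for the eigenvalue $-1$, and let a subscript $E$ select the corresponding coordinates. Rescaling a token does not change $b$, so $E$ contains all radial directions at $p$.

Take $y,\tilde y\in\mathcal K_T$ with the same token directions, both in a small fixed compact neighborhood $\mathcal O$ of $p$. Their difference is nearly parallel to $E$, which $D\Phi_{\tau_1}(p)$ preserves. In the chart, $\xi=\Phi_{\tau_1}y-\Phi_{\tau_1}\tilde y$ therefore satisfies $|\xi_E|\ge\frac34|\xi|$. Since $\|D\Psi^0-I\|\le\frac12$, we obtain
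$$|y-\tilde y|\le C|\Psi_E(T,y)-\Psi_E(T,\tilde y)|.\tag{15}$$

Choose the sets $U$ small enough that their noiseless limits lie in the interior of $\mathcal O$. By (7), the event $\{\zeta>T,\ Y_T\in\mathcal O\}$ has probability at least $1-C\sigma$. Given $\Theta(t)$, let $\widetilde Y$ be a measurable minimizer of $|\Psi_E(T,\cdot)|$ among the points of $\mathcal K_T\cap\mathcal O$ with those directions. On this event, (15) gives $|\widetilde Y-Y_T|\le C|(Z_T)_E|$.

The modes in $E$ have $v_i=\sigma^2t\ge1$. So (8) gives
$$\mathbb E\big[|(Z_T)_E|^2;\ \zeta>T\big]\le Ce^{-2T}(1+\sigma^2t)\le C\sigma^2e^{-T}.$$
Using $\widetilde Y$ in place of $Y_T$ in Step 2 of D.3 thus adds, in coordinate $i$, a mean squared error of at most $Ce^{2\kappa_iT}\sigma^2e^{-T}\le Cv_i$. That step then gives $H(\pi|\Theta(t))\le C$, and hence $I(X(0);\Theta(t))\ge S-C$. ∎
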